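# Pareto Frontiers of Multi-weighted Reachability Games Become Factorial in Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brihaye and Goeminne compute the Pareto frontier of a $d$-weighted reachability game by a fixpoint algorithm, and their bound on its running time depends on the largest weight. We ask what can be achieved in terms of the number $n$ of vertices, with nonnegative integer weights and no parallel edges, as in their model. The answer changes between dimensions three and four. For $4\le d\le n$, the largest frontier has $2^{\Theta(dn\log n)}$ points, whereas acyclic arenas allow at most $2^{dn}$. For $d\le 3$, every frontier has $2^{O(n\log^* n)}$ points, and the fixpoint algorithm runs within this bound up to a factor polynomial in the input size. Under the Exponential Time Hypothesis, deciding a single cost profile in dimension four cannot be done in time $2^{o(n\log n)}$ times a polynomial. Finally, we show that the two lexicographic existence problems for winning permissive multi-strategies, previously stated to be in NP, are PSpace-complete.

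**Keywords:** multi-weighted reachability games, Pareto frontier, lower bounds, Exponential Time Hypothesis, multi-strategies

## 1. Introduction

**Multi-weighted Reachability Games.** In the games of Brihaye and Goeminne [1], two players move a token along a finite graph whose edges carry $d$ natural numbers. Player $\mathcal P_1$ must bring the token to a target while keeping the $d$ accumulated costs low, and $\mathcal P_2$ opposes him. The componentwise minimal cost profiles that $\mathcal P_1$ can ensure form the *Pareto frontier*. With $n$ vertices and largest weight $W$, the fixpoint algorithm of [1] computes it in time $O(d^4W^{4d}n^{4d+3})$. Deciding whether a given profile can be ensured is PSpace-complete, already for $d=2$.

**Bounds That Do Not Depend on the Weights.** When $W$ is large, the natural bound comes from another result of [1]: $\mathcal P_1$ never needs to visit a vertex twice. So only simple paths matter, but there may be factorially many of them.

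One could hope that far fewer matter when $d$ is fixed. An acyclic arena has at most $2^n$ paths. An arena whose vertices can be visited in many orders has many shortcuts, and with nonnegative weights $\mathcal P_1$ should want to take them. We show that this hope is almost correct up to dimension three and wrong from dimension four on.

**Paper Organization.** Section 2 gives the definitions and the main statements. Section 3 deals with Pareto frontiers and Section 4 with the decision problem. Section 5, which has its own contributions and related work, concerns multi-strategies. The longer proofs are outlined in the text and given in full in Appendix A.

**Contributions w.r.t. Multi-weighted Reachability Games.** First, in Section 3.1, we build $4$-weighted games with $n$ vertices and $2^{\Omega(n\log n)}$ Pareto points. The opponent prevents shortcuts by threatening to send the token to a small subgame, which is shared by all parts of the arena. This gives the tight bound $2^{\Theta(dn\log n)}$ for $4\le d\le n$.

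Second, in Sections 3.2 and 3.3, we prove that four dimensions are necessary. For $d\le3$ the frontier has $2^{O(n\log^*n)}$ points, and the fixpoint algorithm is correspondingly fast. We do not know whether the factor $\log^*n$ can be removed.

Third, in Section 4, we show that exploring all simple paths is optimal for the decision problem in dimension four, up to a constant in the exponent, unless the Exponential Time Hypothesis (ETH) fails.

**Related Work w.r.t. Multi-weighted Reachability Games.** Frontiers of size $2^{\Omega(n)}$ occur with one player and two dimensions, as shown by Hansen [2]. Exact and approximate algorithms for the one-player case are given in [3, 4]. For two players, the closest results are those of [1] and an example in [5, Section 3.3.1] that requires exponential memory. We know of no earlier superexponential frontier in a fixed dimension.

We borrow three ideas. Enforcing an equality with two complementary components is the device of the PSpace-hardness proof in [1]. Letting the opponent challenge a move is customary in reductions to games. Packing $\log k$ Boolean choices into one entry of a permutation follows the lower bounds of Lokshtanov, Marx and Saurabh [6].

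## 2. Preliminaries

We write $[k]=\{1,\dots,k\}$. Logarithms are in base two, and $\log^*$ is the iterated logarithm. Tuples are written in bold, and $\le$ compares them componentwise.

### 2.1. Two-Player Multi-weighted Reachability Games

**Games.** A *$d$-weighted reachability game* $\mathcal G$ consists of a finite directed graph $(V,E)$, a partition $V=V_1\cup V_2$, a weight function $\mathbf w:E\to\mathbb N^d$ and a target set $F\subseteq V$. Every vertex has a successor, and $E\subseteq V\times V$, so there are no parallel edges. We fix an initial vertex $v_0$. We put $n=|V|$ and write $|\mathcal G|$ for the size of the input, with numbers in binary.

**Costs and Strategies.** Player $\mathcal P_i$ chooses the next vertex when the token is in $V_i$. A *strategy* makes this choice as a function of the path followed so far. For a finite path $P$, $\mathbf{Cost}(P)$ is the sum of the weights of its edges. The cost of a play is that of its prefix up to the first visit to $F$, and it is infinite if there is no such visit. A strategy of $\mathcal P_1$ *ensures* $\mathbf x\in\mathbb N^d$ from $v$ if every play from $v$ consistent with it costs at most $\mathbf x$.

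### 2.2. Studied Problems

**Ensured Values.** Let $\mathrm{Pareto}(v)$ be the set of minimal profiles in $\mathbb N^d$ that $\mathcal P_1$ can ensure from $v$. Let $\mathrm{Par}(n,d)$ be the maximum of $|\mathrm{Pareto}(v_0)|$ over all $d$-weighted games with at most $n$ vertices.

**Theorem 2.1.**

1. For $4\le d\le n$ and $n$ large enough, $\mathrm{Par}(n,d)=2^{\Theta(dn\log n)}$, with absolute constants.
2. For $d\in\{2,3\}$, $\;2^{\Omega(n)}\le \mathrm{Par}(n,d)\le 2^{O(n\log^*n)}$.
3. The fixpoint algorithm of [1] runs in time $2^{O(dn\log n)}|\mathcal G|^{O(1)}$, and in time $2^{O(n\log^*n)}|\mathcal G|^{O(1)}$ if $d\le3$.

The lower bound of Statement 1 is Theorem 3.2, and all upper bounds follow from Theorem 3.6. The lower bound of Statement 2 is classical [2]: let $\mathcal P_1$ choose between $(2^i,0)$ and $(0,2^i)$ in the $i$th diamond of a chain.

**Constrained Existence.** The *CE problem* asks, given a game and $\mathbf x\in\mathbb N^d$, whether $\mathcal P_1$ can ensure $\mathbf x$ from $v_0$. ETH [7] asserts that, for some $\varepsilon>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\varepsilon N})$.

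**Theorem 2.2.** The CE problem can be solved in time $2^{O(n\log n)}|\mathcal G|^{O(1)}$ in any dimension, and in time $2^{O(n\log^*n)}|\mathcal G|^{O(1)}$ if $d\le3$. Assuming ETH, it cannot be solved in time $2^{o(n\log n)}|\mathcal G|^{O(1)}$ for $d=4$.

This theorem is proved in Section 4.

## 3. Ensured Values

### 3.1. Factorial Frontiers in Dimension Four

We build a game with $O(k^3)$ vertices in which $\mathcal P_1$ freely chooses $k^2$ permutations of $[k]$ and must follow each of them to the end.

Fix $k\ge2$. Put $t=k^2$, $B=k+1$, and $\bar a=B-a\in[k]$ for $a\in[k]$. For $j,a\in[k]$ let
$$
\mathbf{in}_j(a)=B^{k-j}(a,\bar a,0,0),\qquad \mathbf{out}_j(a)=B^{j-1}(0,0,a,\bar a),\qquad \mathbf c_j(a)=\mathbf{in}_j(a)+\mathbf{out}_j(a).
$$
The tuple $\mathbf m_j=\mathbf c_j(a)+\mathbf c_j(\bar a)$ does not depend on $a$. Let $\mathbf M=\sum_{j\in[k]}\mathbf m_j$.

We first describe the arena with *control weights*, which are $\mathbf 0$ unless specified. The only target is a vertex $\top$ with a self-loop.

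**Rounds.** There are $t$ consecutive rounds. Each is made of a *writing half* followed by an *erasing half*. Each half has its own vertices $g_1,\dots,g_k,u_1,\dots,u_k\in V_1$ and $h_1,\dots,h_k\in V_2$. For all $j,a\in[k]$ it has the edges
$$
g_j\xrightarrow{\ \mathbf{in}_j(a)\ }u_a,\qquad u_a\xrightarrow{\ \mathbf{out}_j(a)\ }h_j,\qquad h_j\longrightarrow g_{j+1}.
$$
Here $g_{k+1}$ denotes the vertex $g_1$ of the next half, or $\top$ after the last half. The initial vertex is $g_1$ in the first half.

**Checkers.** Two acyclic subgames, owned by $\mathcal P_1$, are shared by all rounds.

The first has vertices $y_j$ and $y_{i,b,a}$ for $i,j,a,b\in[k]$. Its edges are:

- $y_j\to y_{j,b,b}$, of weight $\mathbf c_j(\bar b)$;
- $y_{i,b,a}\to y_{i-1,b,a'}$ for $i\ge2$ and $a'\ne b$, of weight $\mathbf c_{i-1}(\overline{a'})$;
- $y_{1,b,a}\to\top$.

The control costs of the paths from $y_j$ to $\top$ are therefore exactly the tuples
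$$
\sum_{i\le j}\mathbf c_i(\bar b_i)\qquad\text{with } b_1,\dots,b_j\in[k]\text{ and } b_j\notin\{b_1,\dots,b_{j-1}\}. \tag{1}
$$

The second has vertices $z_{i,a}$ for $i,a\in[k]$. Its edges are $z_{i,a}\to z_{i+1,a'}$ for $i<k$ and $a'\in[k]$, of weight $\mathbf c_{i+1}(a')$, and $z_{k,a}\to\top$. The control costs of the paths from $z_{j,1}$ to $\top$ are exactly the tuples
$$
\sum_{i>j}\mathbf c_i(b_i)\qquad\text{with } b_{j+1},\dots,b_k\in[k]. \tag{2}
$$

**Challenges.** Each vertex $h_j$ of round $s\in[t]$ has one more outgoing edge, called a *challenge*.

- In the writing half, it leads to $y_j$ and has weight $(t-s)\mathbf M+\sum_{i>j}\mathbf m_i$.
- In the erasing half, it leads to $z_{j,1}$ and has weight $(t-s)\mathbf M$.

**Payload.** Let $Q\ge1$ be an integer and let $\mathbf p:[t]\times[k]\times[k]\to\mathbb N^4$. We multiply all control weights by $Q$. We then add $\mathbf p(s,j,a)$ to the edge $g_j\to u_a$ in the writing half of round $s$. The resulting game $\mathcal G(k,Q,\mathbf p)$ has $7k^3+k^2+k+1\le8k^3$ vertices.

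For a tuple $\pi=(\pi_1,\dots,\pi_t)$ of permutations of $[k]$, put
$$
\mathbf x^\pi=Qt\,\mathbf M+\sum_{s\in[t]}\sum_{j\in[k]}\mathbf p(s,j,\pi_s(j)).
$$

**Proposition 3.1.** Let $\mathbf x\in\mathbb N^4$ be such that every component of $\mathbf x-Qt\mathbf M$ is less than $Q$. Then $\mathcal P_1$ can ensure $\mathbf x$ in $\mathcal G(k,Q,\mathbf p)$ if and only if $\mathbf x^\pi\le\mathbf x$ for some $\pi$.

**Intuition of the proof of Proposition 3.1.** In round $s$, the intended play visits the vertices $u_a$ in the order $\pi_s$ in the writing half, and in the order $\overline{\pi_s(1)},\dots,\overline{\pi_s(k)}$ in the erasing half. Its control cost is $\mathbf M$, whatever $\pi_s$ is. A completed round thus leaves no trace of $\pi_s$ in the control cost, which is why all rounds can use the same checkers.

The only way to shorten a half is to enter some $u_a$ from $g_j$ and leave it towards $h_{j'}$ with $j'>j$. The first two components then record $a$ at index $j$, and the last two record $a$ at index $j'$. The scales of the two pairs run in opposite directions, so the skipped edges are too light to hide either record. After a challenge, $\mathcal P_1$ would need a sequence that has $a$ at both indices and does not repeat $a$. The formal proof is in Appendix A.1.

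**Theorem 3.2.** For every $k\ge2$, there is a $4$-weighted game with at most $8k^3$ vertices, weights of $O(k^3\log k)$ bits, and at least $(k!)^{k^2}$ Pareto points. Moreover, $\mathrm{Par}(n,d)\ge2^{\Omega(dn\log n)}$ for $4\le d\le n$ and $n$ large enough.

*Proof.* Take $\mathbf p(s,j,a)=B^{(s-1)k+j-1}(a,\bar a,0,0)$ and $Q=B^{kt}$. The profiles $\mathbf x^\pi$ have distinct first components, and the sum of their first two components is constant. So they are pairwise incomparable.

Proposition 3.1 applies to every $\mathbf x\le\mathbf x^\pi$. It shows that $\mathbf x^\pi$ is ensured. It also shows that an ensured $\mathbf x\le\mathbf x^\pi$ lies above some $\mathbf x^{\pi'}$, which forces $\pi'=\pi$ and $\mathbf x=\mathbf x^\pi$. Hence all $(k!)^t$ profiles are Pareto points.

For the second claim, let $\mathcal G$ be this game for $k=\lfloor(n/16)^{1/3}\rfloor$, and let $H$ bound all components of its Pareto points. Form $q=\lfloor d/4\rfloor$ groups of four components. Copy each weight of $\mathcal G$ into every group, and put $0$ in the remaining components. Add a new initial vertex of $\mathcal P_2$ with $q$ new successors, each leading at no cost to the old initial vertex. The edge to the $i$th successor has weight $\mathbf H=(H,H,H,H)$ in group $i$ and $0$ elsewhere. The new game has at most $n/2+n/4+1\le n$ vertices.

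A profile with groups $\mathbf x^1,\dots,\mathbf x^q$ is ensured if and only if each $\mathbf x^i-\mathbf H$ is ensured in $\mathcal G$. Necessity is clear. For sufficiency, after the $i$th edge, $\mathcal P_1$ ensures a Pareto point of $\mathcal G$ below $\mathbf x^i-\mathbf H$. In every other group $i'$ he then pays at most $\mathbf H\le\mathbf x^{i'}$.

The new frontier is thus a translate of the product of $q$ copies of the old one. It has at least $(k!)^{k^2q}=2^{\Omega(dn\log n)}$ points. ∎

### 3.2. Upper Bounds

The upper bounds come from counting the paths that $\mathcal P_1$ really needs.

**Definition 3.3 (Reduced Path).** A path $w_0\dots w_\ell$ of a game is *reduced* if the following conditions hold.

- **(R1)** Its vertices are distinct, and $w_\ell$ is its only vertex in $F$.
- **(R2)** If $i<\ell$, $w_i\in V_2$ and $(w_i,w_j)\in E$, then $j>i$.
- **(R3)** If $w_i\in V_1$, $j\ge i+2$ and $(w_i,w_j)\in E$, then $\mathbf w(w_i,w_j)\not\le\mathbf{Cost}(w_i\dots w_j)$.

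We write $R$ for the number of reduced paths of the game, from all starting vertices.

Let $\mathrm{Ensure}^m(v)$ be the set of profiles in $\mathbb N^d$ that $\mathcal P_1$ can ensure from $v$ while reaching $F$ within $m$ steps. Let $\mathrm I^m(v)$ be its set of minimal elements. The next lemma refines [1, Proposition 3.3], whose proof gives (R1). It is proved in Appendix A.2.

**Lemma 3.4.** Every $\mathbf x\in\mathrm{Ensure}^m(v)$ is ensured within $m$ steps by a strategy all of whose plays reach $F$ along a reduced path. If $\mathbf x\in\mathrm I^m(v)$, then each component $x_\alpha$ equals $\mathrm{Cost}_\alpha(P)$ for some reduced path $P$ from $v$.

**Proposition 3.5.** In every game, $R\le 3\cdot n!$. If the arena has no cycle outside $F$, then $R\le2^n$. If $d\le3$, then $R\le2^{O(n\log^*n)}$.

**Intuition of the proof of Proposition 3.5.** The first two bounds count simple paths. For the third, we cut a path into blocks of about $\log n$ vertices. In each block we note a heaviest edge for each of the three components, and we split the block at the median of these edges.

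An edge before the split has two of the three maxima ahead of it. By (R3), any competing edge that respects these two maxima, and is no heavier in the third component, cannot jump past the block. So the part before the split can be found by scanning edges in the order of a single component. The part after the split is found backwards in the same way.

This describes the vertex sets of all blocks with $O(n)$ bits, and we recurse inside the blocks. With four components, an edge may have two maxima on each side, as happens in Section 3.1. The formal proof is in Appendix A.3.

### 3.3. Time Complexity

The fixpoint algorithm of [1] computes the sets $\mathrm I^m(v)$ for $m=0,1,\dots$ For $v\in F$ we have $\mathrm{Ensure}^m(v)=\mathbb N^d$. For $v\notin F$, the set $\mathrm{Ensure}^0(v)$ is empty, and $\mathrm{Ensure}^{m+1}(v)$ is the union (if $v\in V_1$) or the intersection (if $v\in V_2$) of the sets $\mathrm{Ensure}^m(v')+\mathbf w(v,v')$ over the successors $v'$ of $v$. The iteration stabilizes within $n$ steps, and $\mathrm I^n(v)=\mathrm{Pareto}(v)$ [1, Section 3.1]. In [1], the empty set is represented by the infinite profile.

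**Theorem 3.6.** For all $m$ and $v$, we have $|\mathrm I^m(v)|\le R^d$. The fixpoint algorithm runs in time $(R+1)^{O(d)}|\mathcal G|^{O(1)}$.

*Proof.* The first claim follows from Lemma 3.4.

The algorithm stores lists of minimal elements and combines the successors of $v$ one at a time. A union concatenates two lists, and an intersection takes the componentwise maxima of all pairs. In both cases, duplicates and non-minimal elements are then removed.

By Lemma 3.4, component $\alpha$ of any profile met while processing $v$ is $\mathrm{Cost}_\alpha(vP)$, where $P$ is a reduced path from a successor of $v$. So each stored list has at most $R^d$ entries. There are $O(n^3)$ list operations, each polynomial in $R^d$ and $|\mathcal G|$. ∎

Together with Proposition 3.5, this gives the upper bounds of Theorem 2.1. It also bounds the frontier of an acyclic arena by $2^{dn}$, so the cycles of Section 3.1 are necessary.

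## 4. Constrained Existence

We now prove Theorem 2.2.

**Upper bounds.** By Lemma 3.4, we may declare $\mathcal P_1$ the loser as soon as a vertex repeats before $F$ is reached. The resulting game tree has $2^{O(n\log n)}$ nodes and is evaluated by depth-first search. For $d\le3$, we compute the frontier instead.

**Lower bound.** Subset Sum asks whether some subfamily of $N$ given natural numbers has sum $K$. Under ETH, it cannot be solved in time $2^{o(N)}$ times a polynomial in the input size. This follows from the sparsification lemma [7] and the textbook reduction from 3-SAT, which uses $O(1)$ numbers per variable and per clause.

Take an instance with total sum $\Sigma\ge K$. Let $\ell\ge1$ be least such that $\ell\,8^\ell\ge N$, and put $k=2^\ell$ and $t=k^2$. Then $N\le k^3\log k\le16N$.

Pad the instance with zeros and split it into $k^3$ groups of $\ell$ numbers, indexed by $(s,j)\in[t]\times[k]$. Each group has $k$ subfamilies. Let $\mathrm{sum}(s,j,i)$ be the sum of the $i$th subfamily of group $(s,j)$, and let $\mathrm{rest}(s,j,i)$ be the sum of the rest of that group.

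Let $\lambda=(\lambda_1,\dots,\lambda_t)$ be a tuple of nondecreasing maps $[k]\to[k]$. Put $Q=\Sigma+1$ and
$$
\mathbf p_\lambda(s,j,a)=\bigl(\mathrm{sum}(s,j,\lambda_s(a)),\ \mathrm{rest}(s,j,\lambda_s(a)),\ 0,\ 0\bigr),\qquad \mathbf x=Qt\mathbf M+(K,\Sigma-K,0,0).
$$
For every $\pi$, the first two components of the total payload add up to $\Sigma$. By Proposition 3.1, $\mathbf x$ is therefore ensured in $\mathcal G(k,Q,\mathbf p_\lambda)$ if and only if
$$
\sum_{s,j}\mathrm{sum}\bigl(s,j,\lambda_s(\pi_s(j))\bigr)=K\quad\text{for some }\pi .
$$
Every map $[k]\to[k]$ has the form $\lambda_s\circ\pi_s$, as one sees by sorting its values. So the Subset Sum instance is positive if and only if one of these CE instances is positive.

There are $\binom{2k-1}{k}^t\le4^{k^3}=2^{o(N)}$ tuples $\lambda$. Each game is built in polynomial time and has $n\le8k^3$ vertices, so $n\log n=O(N)$. An algorithm running in time $2^{o(n\log n)}|\mathcal G|^{O(1)}$ for $d=4$ would thus contradict ETH. ∎

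## 5. Permissiveness of Multi-strategies

Multi-weighted games are applied in [1, Section 5] to *multi-strategies*, which allow several moves at once and pay a penalty for the moves they block.

**Contributions w.r.t. Permissiveness.** Two lexicographic problems are stated to be in NP in [1, Section 5.3], with no lower bound. We show that, for winning multi-strategies, both are PSpace-complete. The NP bound therefore cannot hold unless $\mathrm{NP}=\mathrm{PSpace}$.

**Related Work w.r.t. Permissiveness.** Penalties were introduced by Bouyer, Duflot, Markey and Renault [8]. Our proof is a short reduction from the componentwise problem, whose complexity is established in [1].

### 5.1. Preliminaries

Each edge now carries a cost and a penalty in $\mathbb N$. A multi-strategy $\Theta$ allows a nonempty set of successors after each history ending in $V_1$, and pays the penalties of the other outgoing edges. It is *winning* if all plays from $v_0$ consistent with it reach $F$. Over these plays, let $c(\Theta)$ be the supremum of the cost and $p(\Theta)$ the supremum of the accumulated penalty.

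Given $c,p\in\mathbb N$, the problems of [1] ask for a winning $\Theta$ such that:

- **MCE1:** $c(\Theta)\le c$ and $p(\Theta)\le p$;
- **MCE2:** $(c(\Theta),p(\Theta))\le_{\rm L}(c,p)$;
- **MCE3:** $(p(\Theta),c(\Theta))\le_{\rm L}(p,c)$.

Here $\le_{\rm L}$ is the lexicographic order. The requirement to be winning is expressed in a remark in [1, Section 5.1]. It is automatic for MCE1 and MCE2. It matters for MCE3, since otherwise allowing every move would be a solution whenever $p>0$. We use the fact that MCE1 is PSpace-complete [1, Section 5.3].

### 5.2. Constrained Existence of Multi-strategies

**Theorem 5.1.** For winning multi-strategies and numbers in binary, MCE2 and MCE3 are PSpace-complete.

**PSpace-easiness.** The histories consistent with a winning multi-strategy, stopped at $F$, form a finite tree. Remove repeated vertices from its branches as in Appendix A.2, and allow every move once $F$ is reached. Neither $c(\Theta)$ nor $p(\Theta)$ increases. Both are now at most the sum $Z$ of all costs and penalties in the game.

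Hence MCE2 holds if and only if MCE1 holds for $(c,p)$ or for $(c-1,Z)$. Likewise, MCE3 holds if and only if MCE1 holds for $(c,p)$ or for $(Z,p-1)$. A query with a negative bound is answered negatively.

**PSpace-hardness.** Take an instance of MCE1 with bounds $(c,p)$. Add a new initial vertex $s\in V_2$, with edges to $v_0$ and to a new vertex $u\in V_1$. Add edges from $u$ to a new target $\top$ and a new non-target $\bot$, each having only a self-loop. Give $(s,u)$ the cost $c$ and $(u,\bot)$ the penalty $p$. All other new values are $0$.

A winning multi-strategy $\Theta'$ of the new game must block $(u,\bot)$. If $\Theta$ is the multi-strategy it follows from $v_0$, then
$$
c(\Theta')=\max(c,c(\Theta)),\qquad p(\Theta')=\max(p,p(\Theta)).
$$
Every winning $\Theta$ arises in this way. Each of the two lexicographic inequalities holds for $\Theta'$ exactly when $c(\Theta)\le c$ and $p(\Theta)\le p$. ∎

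**Remark 5.2.** The NP argument of [1] uses a correspondence with a $2$-weighted game [1, Section 5.2], in which plays are compared with the threshold one at a time. This is valid for the componentwise order, but not for $\le_{\rm L}$. Suppose that $\mathcal P_2$ chooses between two plays whose (cost, penalty) pairs are $(2,0)$ and $(1,1)$. Both pairs are lexicographically at most $(2,0)$, while the pair of suprema is $(2,1)$. The results of [1] on lexicographic multi-weighted games themselves are not affected.

## A. Additional Contents of Section 3: Ensured Values

### A.1. The Four-Dimensional Game

**Lemma A.1.** Let $I,J\subseteq\mathbb N$ be finite. Let $a_i\in[k]$ for $i\in I$ and $b_i\in[k]$ for $i\in J$, and suppose that
$$
\sum_{i\in I}B^i(a_i,\bar a_i)\le\sum_{i\in J}B^i(b_i,\bar b_i).
$$
Say that the two sides *differ* at $i$ if $i$ lies in exactly one of $I$ and $J$, or lies in both and $a_i\ne b_i$. Then the most significant position at which they differ, if there is one, is not in $I$.

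*Proof.* The four numbers involved are written in base $B$, with digit $0$ at absent positions. Suppose the position $i$ in question is in $I$. Then $i\notin J$, or $a_i>b_i$, or $\bar a_i>\bar b_i$. In one component, the left side has the larger digit at $i$ and the same digits above $i$. This contradicts the inequality. ∎

In sums of tuples $\mathbf{in}_i$, smaller indices are more significant. In sums of tuples $\mathbf{out}_i$, larger indices are more significant.

*Proof of Proposition 3.1.*

($\Leftarrow$) In round $s$, $\mathcal P_1$ moves from $g_j$ to $h_j$ through $u_{\pi_s(j)}$ in the writing half, and through $u_{\overline{\pi_s(j)}}$ in the erasing half. A complete round has control cost $\mathbf M$, so the play without a challenge costs $\mathbf x^\pi$.

If he is challenged at $h_j$ in the writing half of round $s$, he chooses $b_i=\pi_s(i)$ in (1). This is allowed because $\pi_s$ is injective. The control cost of the play is
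$$
(s-1)\mathbf M+\sum_{i\le j}\mathbf m_i+(t-s)\mathbf M+\sum_{i>j}\mathbf m_i=t\mathbf M .
$$
If he is challenged in the erasing half, he chooses $b_i=\overline{\pi_s(i)}$ in (2), and the control cost is again $t\mathbf M$. In both cases, the payload paid is a subsum of the payload in $\mathbf x^\pi$. So he ensures $\mathbf x^\pi$.

($\Rightarrow$) Fix a strategy that ensures $\mathbf x$. Control costs are integers and payloads are nonnegative. By the hypothesis on $\mathbf x$, every play consistent with the strategy has control cost at most $t\mathbf M$.

Let $\rho$ be the consistent play in which $\mathcal P_2$ never challenges. We show, step by step, that $\rho$ has the form described above. Assume that this holds for the rounds before round $s$. They then have control cost $(s-1)\mathbf M$.

*Writing half.* Suppose that $\rho$ has reached $g_j$ by going through $g_iu_{a_i}h_i$ for all $i<j$, with $a_1,\dots,a_{j-1}$ distinct. It continues to some $u_{a_j}$ and then to some $h_{j'}$.

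Consider the consistent play in which $\mathcal P_2$ challenges at this moment. Let $b_1,\dots,b_{j'}$ be the answer of $\mathcal P_1$ in (1). The control cost of this play is
$$
(t-1)\mathbf M+\sum_{i<j}\mathbf c_i(a_i)+\mathbf{in}_j(a_j)+\mathbf{out}_{j'}(a_j)+\sum_{i>j'}\mathbf m_i+\sum_{i\le j'}\mathbf c_i(\bar b_i).
$$
It is at most $t\mathbf M$. Using $\mathbf m_i-\mathbf c_i(\bar b_i)=\mathbf c_i(b_i)$ and separating the two pairs of components, we get
$$
\sum_{i\le j}\mathbf{in}_i(a_i)\le\sum_{i\le j'}\mathbf{in}_i(b_i),\qquad
\sum_{i<j}\mathbf{out}_i(a_i)+\mathbf{out}_{j'}(a_j)\le\sum_{i\le j'}\mathbf{out}_i(b_i).
$$
The left side of the first inequality contains the $j$ most significant indices. By Lemma A.1, the two sides do not differ there. So $j'\ge j$, and $b_i=a_i$ for all $i\le j$.

The indices on the left of the second inequality are thus distinct. The index $j'$ is the most significant on both sides, so Lemma A.1 gives $b_{j'}=a_j=b_j$. Since $b_{j'}\notin\{b_1,\dots,b_{j'-1}\}$, we conclude that $j'=j$ and $a_j\notin\{a_1,\dots,a_{j-1}\}$.

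By induction on $j$, the play $\rho$ crosses the writing half along a permutation $\pi_s:j\mapsto a_j$.

*Erasing half.* Suppose that $\rho$ has reached $g_j$ by going through $g_iu_{\bar a_i}h_i$ for all $i<j$. Its control cost so far is $s\mathbf M-\sum_{i\ge j}\mathbf c_i(\bar a_i)$. It continues to some $u_b$ and then to some $h_{j'}$.

Let $b_{j'+1},\dots,b_k$ be the answer in (2) to a challenge at this moment. The bound $t\mathbf M$ gives
$$
\mathbf{in}_j(b)\le\sum_{i\ge j}\mathbf{in}_i(\bar a_i),\qquad
\mathbf{out}_{j'}(b)+\sum_{i>j'}\mathbf{out}_i(b_i)\le\sum_{i\ge j}\mathbf{out}_i(\bar a_i),
$$
where nonnegative terms have been dropped from the left of the first inequality.

By Lemma A.1, the first inequality yields $b=\bar a_j$. The left side of the second contains all indices from $j'$ to $k$, so the two sides do not differ there. Hence $j'\ge j$ and $b=\bar a_{j'}$. As $\pi_s$ is injective, $j'=j$.

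This completes the induction. The play $\rho$ costs $\mathbf x^\pi$, and so $\mathbf x^\pi\le\mathbf x$. ∎

### A.2. Reduced Paths

*Proof of Lemma 3.4.* A *strategy tree* from $v$ is a finite rooted tree labelled by vertices, with root label $v$, such that:

- the leaves are exactly the nodes labelled in $F$;
- an inner node labelled in $V_1$ has one child, labelled by a successor;
- an inner node labelled in $V_2$ has one child for each successor.

We have $\mathbf x\in\mathrm{Ensure}^m(v)$ if and only if there is such a tree of height at most $m$ whose branches all cost at most $\mathbf x$. Choose one with the fewest nodes, and let $w_0\dots w_\ell$ be a branch.

Suppose $w_i=w_j$ with $i<j$. Replace the subtree at the $i$th node by the subtree at the $j$th node. The tree becomes smaller, and neither its height nor the cost of any remaining branch increases. This contradiction proves (R1).

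If (R2) fails for $i$ and some $j\le i$, then $w_0\dots w_iw_j$ begins a branch that violates (R1).

If (R3) fails for $i$ and $j$, make the $j$th node, with its subtree, the only child of the $i$th node. Again the tree becomes smaller, with no increase in height or cost.

Finally, the tree ensures the componentwise maximum of the costs of its branches. If $\mathbf x$ is minimal, it equals this maximum. ∎

### A.3. Counting Reduced Paths in Dimension Three

Consider a directed graph without parallel edges and with weights in $\mathbb N^3$. Call a Hamiltonian path *taut* if it satisfies (R3) when all vertices are regarded as belonging to $V_1$. Let $T(n)$ be the largest number of taut paths in such a graph with $n$ vertices.

**Lemma A.2.** $T(n)\le2^{O(n\log^*n)}$.

*Proof.* Fix a graph with $n\ge3$ vertices and a linear order on its vertices. Put $r=\lceil\log n\rceil$, so that $2\le r<n$. Cut each taut path into consecutive *blocks* of $r$ vertices, the last block being possibly shorter. We show that the sequence of vertex sets of the blocks takes at most $2^{22n}$ values.

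*Fronts and backs.* Let $u_1\dots u_m$ be a block with $m\ge2$, and give the edge $(u_i,u_{i+1})$ the index $i$. For each component, choose one of these edges that has maximum weight in that component. Name the components $\alpha,\beta,\gamma$ so that the chosen indices satisfy $i_\alpha\le i_\beta\le i_\gamma$. Let $\theta_\alpha,\theta_\beta,\theta_\gamma$ be the three maxima.

The *front* of the block is $\{u_1,\dots,u_{i_\beta}\}$, and its *back* is the rest. A block with one vertex is its own front and has an empty back. The following two facts hold.

- **(F)** Let $i<i_\beta$. If an edge $(u_i,z)$ has weight at most $\theta_\beta$ in component $\beta$, at most $\theta_\gamma$ in component $\gamma$, and is no heavier than $(u_i,u_{i+1})$ in component $\alpha$, then $z$ is not in a later block.
- **(B)** Let $i_\beta<i<m$. If an edge $(z,u_{i+1})$ has weight at most $\theta_\alpha$ in component $\alpha$, at most $\theta_\beta$ in component $\beta$, and is no heavier than $(u_i,u_{i+1})$ in component $\gamma$, then $z$ is not in an earlier block.

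Indeed, if (F) failed, the subpath from $u_i$ to $z$ would contain the edges of indices $i$, $i_\beta$ and $i_\gamma$. It would have at least two edges and cost at least $\mathbf w(u_i,z)$, contradicting tautness. For (B), use the edges of indices $i_\alpha$, $i_\beta$ and $i$.

*The code.* We record:

1. the union $A$ of all fronts;
2. for each block, its first and last vertices and, if it has an edge, its three chosen edges and the naming of the components;
3. a function $\nu$ from the vertices to $\mathbb N$, with sum at most $n$, defined below.

There are at most $2n/r$ blocks. So the number of codes is at most
$$
2^n\cdot(6n^8)^{2n/r}\cdot\binom{2n}{n}\le2^n\cdot6^n2^{16n}\cdot4^n\le2^{22n}.
$$

*Recovering the fronts.* We proceed from the first block to the last. A block with one vertex is given by the code. For any other block, suppose that the earlier fronts are known. Let $A'$ be $A$ without these fronts, so that $A'$ consists of the current front and the later ones.

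For a vertex $u$, let $L(u)$ be the list of those $z\in A'$ for which $(u,z)$ is an edge of weight at most $\theta_\beta$ in component $\beta$ and at most $\theta_\gamma$ in component $\gamma$. Sort it by increasing weight in component $\alpha$, breaking ties by the fixed order. The decoder can compute these lists. For $i<i_\beta$, the vertex $u_{i+1}$ occurs in $L(u_i)$. By (F), all entries up to and including it belong to the current front.

Now consider the following search. Initially, only $u_1$ is marked, and it is placed in a queue. When a vertex $u$ leaves the queue, take the longest prefix of $L(u)$ contained in the current front. Mark its unmarked entries and append them to the queue in order. Define $\nu(u)$ as their number.

This search marks only vertices of the current front. By induction on $i$, it marks all of $u_1,\dots,u_{i_\beta}$. The vertices marked from $u$ are simply the first $\nu(u)$ unmarked entries of $L(u)$. Hence the decoder can replay the search without knowing the front, and so recovers it.

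*Recovering the backs.* The nonempty backs are recovered symmetrically, from the last block to the first. We use the complement of $A$ without the later backs, and we start at the last vertex of the block. The lists are formed from the incoming edges that respect $\theta_\alpha$ and $\theta_\beta$, sorted by component $\gamma$. Fact (B) replaces (F), and the search defines $\nu$ on the backs. Each vertex is marked once in total, so the sum of $\nu$ is at most $n$.

*The recursion.* The code determines the vertex sets of the blocks. Each block is a taut path of the subgraph that it induces. Put $\tau(n)=\max_{m\le n}\frac1m\log T(m)$. Once the vertex sets are fixed, at most $2^{n\tau(r)}$ paths remain. It follows that $\tau(n)\le22+\tau(\lceil\log n\rceil)$ for $n\ge3$. Therefore $\tau(n)=O(\log^*n)$. ∎

*Proof of Proposition 3.5.* There are at most $\sum_{i<n}n!/i!\le3\cdot n!$ simple paths. If there is no cycle outside $F$, a reduced path is determined by its vertex set.

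Now let $d\le3$. By adding zero components, we may assume that $d=3$. For a reduced path $P$, let $S$ be its vertex set and let $X=(S\cap V_2)\setminus F$. Let $Y\subseteq S$ be the set of successors on $P$ of the vertices of $X$. There are at most $3^n$ pairs $(S,Y)$, and we fix one.

Let $\varphi:X\to Y$ be a bijection such that $(v,\varphi(v))\in E$ for all $v\in X$. By (R2), $\varphi$ moves each vertex at least one position forward on $P$. The total displacement is the same for all bijections from $X$ to $Y$, and it equals $|X|$ for the successor map. So $\varphi$ is the successor map. Hence $(S,Y)$ determines the edges of $P$ that start in $X$.

These edges partition $S$ into subpaths, possibly single vertices, which we call *segments*. Form a graph on the segments. It has an edge from one segment to another whenever the arena has an edge from the last vertex of the former to the first vertex of the latter, and this edge keeps its weight. This graph depends only on $(S,Y)$. The path $P$ induces a Hamiltonian path in it, which in turn determines $P$.

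Every segment of $P$ but the last ends in $V_1$, and ignoring the edges inside segments only lowers costs. By (R3), the induced path is therefore taut. We conclude that $R\le3^n\max_{m\le n}T(m)$, which is $2^{O(n\log^*n)}$ by Lemma A.2. ∎
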